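\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\G}{\mathscr{G}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Asymptotically Minimax Robust Decentralized Detection and the Exact Cost of Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two convex uncertainty classes are to be distinguished by a network in which every sensor reports one of $M$ symbols. Least favorable distributions in the sense of Huber and Strassen are not assumed to exist. The minimax error exponent of the network is determined for all dominated convex classes. It results from the centralized formula when the power function in the $u$-affinity is replaced by the minimum of $M$ of its tangents. The largest possible loss of Hellinger separation is then found exactly, in terms of Jacobi elliptic functions. Consequently, a problem that needs $n$ unquantized observations needs $O(n^{M/(M-1)})$ sensors, and this order is attained by KL-divergence neighborhoods. For simple hypotheses and total variation neighborhoods, the loss is known to be only logarithmic. If all sensors observe the same distribution and $T$ different sensor rules are allowed, the power becomes $1+1/(T(M-1))$. This power is sharp even for arbitrarily small neighborhoods defined by the KL-divergence, the $\alpha$-divergence or its symmetrized version. Hence the asymptotic optimality of identical sensors fails in this model, and no fixed number of rules restores it.
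\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, robustness, decentralized detection, quantization, least favorable distributions, reverse data processing inequality.
\end{IEEEkeywords}

\section{Introduction}
A minimax robust test guarantees a level of performance for all distributions in two given uncertainty classes. For the classes of Huber and Strassen \cite{huber,hs}, one pair of least favorable distributions (LFDs) is the worst at every threshold and sample size, and the problem reduces to a test of two simple hypotheses. Neighborhoods defined by smooth divergences, which are the usual description of modeling errors, do not in general contain such a pair \cite{gz,gul21}. For these neighborhoods G\"ul \cite{gul26} obtained asymptotically minimax robust likelihood ratio tests from the saddle value problem
\begin{equation}\label{eq:C}
e^{-C}=\inf_{u\in(0,1)}\ \sup_{(G_0,G_1)\in\G_0\times\G_1}D_u(G_0,G_1),\qquad D_u(G_0,G_1)=\int_\Omega g_1^ug_0^{1-u}\,d\mu .
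\end{equation}
As far as the error exponent $C$ is concerned, convexity is therefore an adequate substitute for the Huber--Strassen property.

This conclusion requires each likelihood ratio to reach the decision maker as a real number. In a sensor network only a few bits per observation are available. It is shown here that the conclusion then fails: convex classes can be polynomially harder to distinguish than every pair of distributions that they contain. The optimum exponent of the network and the largest possible size of this effect are determined.

\subsection{Related Work}
For simple hypotheses, likelihood ratio quantizers are optimal \cite{tsi93}, and Tsitsiklis proved that the best exponent is reached with identical sensors \cite{tsi88}. The loss caused by quantization is small. Pensia, Jog and Loh \cite{pjl} showed that if $n^*$ unquantized observations suffice, then
\begin{equation}\label{eq:pjl}
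O\bigl(n^*\max\{1,M^{-1}\log n^*\}\bigr)
\end{equation}
messages with $M$ values suffice, and that this is tight. The underlying reverse data processing inequality also follows from the work of Bhatt, Nazer, Ordentlich and Polyanskiy \cite{bnop}. General priors and interaction are treated in \cite{kpj}, and other worst-case losses of networks with known distributions in \cite{gul25}.

Veeravalli, Ba\c{s}ar and Poor \cite{vbp} reduced robust decentralized detection to simple hypotheses for jointly stochastically bounded classes, that is, when Huber--Strassen LFDs exist. By this reduction, \eqref{eq:pjl} was extended to total variation neighborhoods in \cite{pjl}. For KL-divergence neighborhoods, Levy \cite{levy} and G\"ul and Zoubir \cite{gz} found randomized binary rules that are minimax for one observation. G\"ul \cite{gul21} showed that robust parallel networks can be designed although joint stochastic boundedness fails for such neighborhoods. The exponent of an $M$-level network for general convex classes, and the worst-case loss relative to \eqref{eq:C}, do not appear to have been determined.

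Testing convex classes through their Hellinger affinity goes back to Le Cam and Birg\'e \cite{lecam,birge}. The variational form of the affinity used below is also the basis of \cite{gjn}. Coordination among sensors is known to help in identity testing over large alphabets \cite{act} and in testing many hypotheses \cite{pjl}. The sensor rules obtained here are a form of randomized rounding, which is familiar from gradient compression \cite{qsgd}.

\subsection{Motivation}
\begin{enumerate}
\item The randomized single-sample rules of \cite{levy,gz} use two output values, whereas the asymptotic tests of \cite{gul26} use infinitely many. A design principle is needed for the message sizes in between.
\item The bound \eqref{eq:pjl} does not transfer to uncertainty classes, because the quantizer must be fixed before the distributions are chosen. It is necessary to know whether this is a limitation of the proof or a real cost of robustness.
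\end{enumerate}

\subsection{Summary of the paper and its contributions}
Let $h=1-\sup D_{1/2}$ be the Hellinger separation of the classes, and let $h_M$ be the largest separation that an $M$-level sensor can retain.
\begin{enumerate}
\item The minimax exponent $C_M$ of the network is given by a single-letter formula (Theorem~\ref{thm:exp}). For KL-divergence neighborhoods, the sensor rules and LFDs are obtained in parametric form (Theorem~\ref{thm:kl}).
\item The main result is the best possible inequality $h_M\ge\Gamma_M(h)$ for convex classes (Theorem~\ref{thm:main}). The function $\Gamma_M$ is explicit and lies within a factor of $4$ of $h^{M/(M-1)}$ for all $M$ and $h$. The worst-case number of sensors is therefore of the order $(n^*)^{M/(M-1)}$ (Corollary~\ref{cor:cost}).
\item For identically distributed observations and $T$ different rules, the worst-case exponent is $h^{1+1/(T(M-1))}$ up to factors polynomial in $T$ and $\log(1/h)$. The worst case occurs among arbitrarily small neighborhoods of every smooth $f$-divergence (Theorem~\ref{thm:types}). With logarithmically many rules, \eqref{eq:pjl} is recovered for all convex classes.
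\end{enumerate}

\subsection{Outline of the paper}
Section~\ref{sec:model} describes the network. Its minimax equations are derived in Section~\ref{sec:eq}, and the cost of quantization is determined in Section~\ref{sec:cost}. Section~\ref{sec:types} treats non-identical sensors and small neighborhoods. Examples are given in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}. Three longer proofs are placed in the appendices.

\subsection{Notations}
Distributions are written in upper case, and their densities with respect to a $\sigma$-finite measure $\mu$ on $\Omega$ in lower case. Nominal distributions are denoted by $F_j$, and a hat marks a component of a saddle point. The classes $\G_0$ and $\G_1$ are nonempty convex sets of distributions having $\mu$-densities, and $\G=\G_0\times\G_1$. Logarithms are natural unless a base is shown.

\section{Asymptotic Minimax Robustness with Quantized Observations}\label{sec:model}
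Let $M\ge2$. A \emph{sensor rule} is a measurable map $q=(q_1,\ldots,q_M)$ from $\Omega$ to the probability simplex. On observing $Y=y$, the sensor sends $U=k$ with probability $q_k(y)$. The set of rules is $\Q_M$, and $qG$ is the distribution of $U$ when $Y\sim G$. The observations of the $n$ sensors are independent, with
\begin{equation}\label{eq:hyp}
\mathcal H_j:\quad Y_i\sim G_j^i,\qquad G_j^i\in\G_j,\quad i=1,\ldots,n,\quad j\in\{0,1\}.
\end{equation}
Sensor $i$ uses a rule $q^i\in\Q_M$ and randomizes independently of the others. A fusion rule $\delta(U_1,\ldots,U_n)$ makes the decision, with false alarm probability $P_F$ and miss detection probability $P_M$. Since fixed positive priors do not affect exponents, the error probability is taken to be $P_E=(P_F+P_M)/2$.

\begin{defn}
Let $P_n(M)$ be the infimum, over $q^1,\ldots,q^n$ and $\delta$, of the supremum of $P_E$ over all distributions in \eqref{eq:hyp}. Let $P_n(M,T)$ be the same quantity when $G_j^i$ does not depend on $i$ and at most $T$ of the rules $q^i$ are distinct. The minimax exponents are
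\begin{equation*}
C_M=\limsup_{n\to\infty}-\tfrac1n\log P_n(M),\qquad C_{M,T}=\limsup_{n\to\infty}-\tfrac1n\log P_n(M,T).
\end{equation*}
\end{defn}

In the first model each sensor has its own modeling error. In the second, the modeling error is common to all sensors. The separations before and after quantization are
\begin{equation}\label{eq:h}
h=1-\sup_{\G}D_{1/2}(G_0,G_1),\qquad h_M=1-\inf_{q\in\Q_M}\sup_{\G}D_{1/2}(qG_0,qG_1),
\end{equation}
and $0<h<1$ is assumed throughout. The following standard properties of the $u$-affinity are used:
\begin{enumerate}
\item $D_u$ is jointly concave in the distributions, log-convex in $u$, and multiplicative over products.
\item $D_{1/2}^2\le D_u\le1$ and $D_u\ge\int\min\{g_0,g_1\}\,d\mu$ for $0<u<1$.
\item The smallest $P_E$ for a given pair is $\frac12\int\min\{g_0,g_1\}\,d\mu\ge\frac14D_{1/2}^2$.
\end{enumerate}
Sion's theorem \cite{sion} is used in the following form. Suppose that a real function on a product of two convex subsets of topological vector spaces is continuous in each variable, convex in the first and concave in the second. If one of the sets is compact, the infimum over the first variable and the supremum over the second can be interchanged.

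\section{Derivation of the Minimax Equations}\label{sec:eq}
\subsection{Saddle Value Condition}
Let the message $k$ be given a weight $b_k$ at the fusion center. For $u\in(0,1)$ and $b\in\R^M$, define
\begin{align}
L_{u,b}(q;G_0,G_1)&=(1-u)\,\E_{qG_0}\bigl[e^{ub_U}\bigr]+u\,\E_{qG_1}\bigl[e^{-(1-u)b_U}\bigr],\nonumber\\
D_{u,b}(G_0,G_1)&=\int_\Omega\min_{1\le k\le M}\Bigl[(1-u)e^{ub_k}g_0+ue^{-(1-u)b_k}g_1\Bigr]d\mu.\label{eq:Dub}
\end{align}
The $k$th bracket is $g_0$ times the tangent of $x\mapsto x^u$ at $e^{b_k}$, evaluated at $g_1/g_0$.

\begin{prop}\label{prop:saddle}
For every $u\in(0,1)$,
\begin{align}
\sup_{\G}D_u(qG_0,qG_1)&=\inf_{b\in\R^M}\sup_{\G}L_{u,b}(q;G_0,G_1),&&q\in\Q_M,\label{eq:s1}\\
\sup_{\G}D_{u,b}(G_0,G_1)&=\min_{q\in\Q_M}\sup_{\G}L_{u,b}(q;G_0,G_1),&&b\in\R^M.\label{eq:s2}
\end{align}
\end{prop}
\begin{IEEEproof}
Minimizing over each $b_k$ separately gives $\inf_bL_{u,b}=D_u(qG_0,qG_1)$. Both $L_{u,b}$ and $D_u$ are continuous functions of $(qG_0,qG_1)$, and the closure of the set of these pairs is compact and convex. As $L_{u,b}$ is affine in the pair and convex in $b$, Sion's theorem gives \eqref{eq:s1}.

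Minimizing pointwise in $y$ gives $\min_qL_{u,b}=D_{u,b}$. Up to null sets, $\Q_M$ is a weak$^*$ compact convex subset of $L^\infty(\mu)^M$. The function $L_{u,b}$ is affine and weak$^*$ continuous in $q$, and affine and $L^1$-continuous in $(g_0,g_1)$. Sion's theorem gives \eqref{eq:s2}, and the minimum is attained by lower semicontinuity.
\end{IEEEproof}

\subsection{The Minimax Exponent}
\begin{thm}\label{thm:exp}
The limits defining $C_M$ and $C_{M,1}$ exist and are equal, and
\begin{equation}\label{eq:CM}
e^{-C_M}=\inf_{u\in(0,1)}\ \inf_{b\in\R^M}\ \sup_{(G_0,G_1)\in\G}D_{u,b}(G_0,G_1).
\end{equation}
For each $(u,b)$, let all sensors use a rule attaining the minimum in \eqref{eq:s2}. Then a threshold test on $\sum_ib_{U_i}$ satisfies $P_E\le(\sup_{\G}D_{u,b})^n$ for every $n$ and all distributions in \eqref{eq:hyp}.
\end{thm}
\begin{IEEEproof}
Let $A_0=\sup_{\G_0}\E_{qG_0}[e^{ub_U}]$ and $A_1=\sup_{\G_1}\E_{qG_1}[e^{-(1-u)b_U}]$, and decide for $\mathcal H_1$ if $\sum_ib_{U_i}\ge n\log(A_0/A_1)$. By Markov's inequality, both $P_F$ and $P_M$ are at most $(A_0^{1-u}A_1^u)^n$. Moreover, $A_0^{1-u}A_1^u\le(1-u)A_0+uA_1=\sup_{\G}D_{u,b}$. The converse is proven in Appendix~\ref{app:conv}.
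\end{IEEEproof}

\begin{rem}
For every $\eta>0$, finitely many tangents bring the integrand of \eqref{eq:Dub} within $\eta(g_0+g_1)$ of $g_1^ug_0^{1-u}$. Hence $C_M\uparrow C$, and \eqref{eq:C} is the limiting case of \eqref{eq:CM}.
\end{rem}

\subsection{KL-divergence Neighborhood}
Let $\G_j=\{G:D_{\mathrm{KL}}(G,F_j)\le\epsilon_j\}$, where $D_{\mathrm{KL}}(G,F)=\int g\log(g/f)\,d\mu$, $\epsilon_j>0$ and $f_j>0$. Put $l=f_1/f_0$. For $b_1<\cdots<b_M$, the tangents with indices $k$ and $k+1$ intersect at $e^{t_k}$, where
\begin{equation*}
t_k=\log\frac{(1-u)(e^{ub_{k+1}}-e^{ub_k})}{u\,(e^{-(1-u)b_k}-e^{-(1-u)b_{k+1}})}\in(b_k,b_{k+1}).
\end{equation*}

\begin{thm}\label{thm:kl}
Suppose that $\sup_{\G}D_{u,b}<1$, and let $\hat q$ attain the minimum in \eqref{eq:s2}. There are $\lambda_0,\lambda_1>0$ and $c_0,c_1\in\R$ such that $D_{u,b}$ is maximized by
\begin{equation}\label{eq:lfd}
\hat g_0=f_0\exp\Bigl[c_0+\frac1{\lambda_0}\sum_k\hat q_ke^{ub_k}\Bigr],\qquad
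\hat g_1=f_1\exp\Bigl[c_1+\frac1{\lambda_1}\sum_k\hat q_ke^{-(1-u)b_k}\Bigr].
\end{equation}
With $w_k=c_0-c_1+e^{ub_k}/\lambda_0-e^{-(1-u)b_k}/\lambda_1$, the rule is given almost everywhere by
\begin{equation}\label{eq:ramp}
\sum_{i>k}\hat q_i=\min\Bigl\{1,\max\Bigl\{0,\frac{\log l-t_k-w_k}{w_{k+1}-w_k}\Bigr\}\Bigr\},\qquad 1\le k<M.
\end{equation}
\end{thm}
\begin{IEEEproof}
The neighborhoods are weakly compact in $L^1(\mu)$ by the Dunford--Pettis theorem, and $D_{u,b}=\min_qL_{u,b}$ is weakly upper semicontinuous. Hence a maximizer $(\hat G_0,\hat G_1)$ exists. By \eqref{eq:s2} it forms a saddle point with $\hat q$.

Let $V_0$ and $V_1$ be the two sums in \eqref{eq:lfd}, so that $\hat G_j$ maximizes $\E_G[V_j]$ over $\G_j$. This maximum is below the essential supremum $v_j$ of $V_j$. Indeed, Jensen's inequality gives $V_1\ge V_0^{-(1-u)/u}$, so $\E_{\hat G_0}[V_0]=v_0$ would make the saddle value at least $(1-u)v_0+uv_0^{-(1-u)/u}\ge1$. The case $j=1$ is symmetric.

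The tilted distributions $F^\tau$, with densities proportional to $f_je^{\tau V_j}$, therefore leave $\G_j$ as $\tau\to\infty$. Choose $\tau=1/\lambda_j>0$ with $D_{\mathrm{KL}}(F^\tau,F_j)=\epsilon_j$. For $G\in\G_j$,
\begin{equation*}
\tau\bigl(\E_G[V_j]-\E_{F^\tau}[V_j]\bigr)=D_{\mathrm{KL}}(G,F_j)-\epsilon_j-D_{\mathrm{KL}}(G,F^\tau)\le-D_{\mathrm{KL}}(G,F^\tau),
\end{equation*}
which proves \eqref{eq:lfd}. Thus $\hat l=\hat g_1/\hat g_0$ satisfies $\log l=\log\hat l+\sum_k\hat q_kw_k$, with $w_k$ strictly increasing. Finally, $\hat q$ uses only indices that attain the minimum in \eqref{eq:Dub} for $(\hat g_0,\hat g_1)$. Hence $U\le k$ where $\log\hat l<t_k$, $U>k$ where $\log\hat l>t_k$, and $U\in\{k,k+1\}$ where $\log\hat l=t_k$. Each case gives \eqref{eq:ramp}.
\end{IEEEproof}

The robust sensor thus quantizes the nominal log-likelihood ratio, with each threshold widened into an interval of linear randomization. For $M=2$ this is the form of the rules in \cite{levy,gz}.

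\section{The Cost of Quantization}\label{sec:cost}
\subsection{A Sharp Reverse Data Processing Inequality}
For a parameter $m<1$, which may be negative, the Jacobi functions are defined by
\begin{equation}\label{eq:jac}
x=\int_0^\varphi\frac{d\omega}{\sqrt{1-m\sin^2\omega}},\qquad \sn x=\sin\varphi,\quad\cn x=\cos\varphi,\quad\dn x=\sqrt{1-m\sn^2x}.
\end{equation}
Let $K=K(m)$ be the value of $x$ at $\varphi=\pi/2$. For $0<\ell<K$ put
\begin{equation}\label{eq:sr}
s(m,\ell)=\frac1{\cn^2\ell}-\frac1{\dn^2\ell},\qquad r(m,\ell)=\frac1{\cn^2\ell}+\frac1{\dn^2\ell}-1,
\end{equation}
and define
\begin{equation}\label{eq:Gamma}
\Gamma_M(h)=\sup_{m<1}\Bigl[1-s\Bigl(m,\frac{K}{M+1}\Bigr)-(1-h)\,r\Bigl(m,\frac{K}{M+1}\Bigr)\Bigr].
\end{equation}

\begin{thm}\label{thm:main}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] Every pair of convex classes satisfies $h_M\ge\Gamma_M(h)$.
\item[(b)] For all $h_0\in(0,1)$ and $\eta>0$, there are two KL-divergence neighborhoods of equal radius on a finite set with $h\ge h_0$ and $h_M\le\Gamma_M(h_0)+\eta$.
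\item[(c)] For all $h\in(0,1)$,
\begin{equation}\label{eq:bounds}
\tfrac14h^{M/(M-1)}\le\Gamma_M(h)\le\min\bigl\{h,\,4h^{M/(M-1)}\bigr\}.
\end{equation}
For fixed $M$ and $h\to0$,
\begin{equation}\label{eq:asy}
\Gamma_M(h)\sim4\Bigl(1-\frac1M\Bigr)(2M)^{-1/(M-1)}\,h^{M/(M-1)}.
\end{equation}
\end{enumerate}
\end{thm}

Since $\Gamma_M$ is nondecreasing, (a) and (b) state that $\Gamma_M(h_0)$ is exactly the infimum of $h_M$ over all convex classes with $h\ge h_0$. The proof reduces this infimum to a covering problem on the real line.

\subsection{The Covering Problem}
\begin{defn}
A pair $(s,r)$ with $s>0$ and $r\ge0$ is \emph{feasible} if there is $\beta\in\R^M$ such that
\begin{equation}\label{eq:feas}
\min_{1\le k\le M}\cosh(\theta-\beta_k)\le s\cosh\theta+r\qquad\text{for all }\theta\in\R.
\end{equation}
Its \emph{gain} is $1-s-(1-h)r$.
\end{defn}

Each $\beta_k$ covers an interval of values of $\theta$. In elliptic coordinates these intervals have a common length. The change of variables is the classical parametrization of a symmetric biquadratic equation by the addition theorem, as in Jacobi's treatment of Poncelet polygons. Equal division of the period is also the mechanism behind Zolotarev's approximation problems \cite{akh}.

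\begin{lem}\label{lem:ell}
The map \eqref{eq:sr} is a homeomorphism from $\{m<1,\ 0<\ell<K(m)\}$ onto $\mathcal R=\{s>0,\ r>|1-s|\}$. A point of $\mathcal R$ is feasible if and only if $\ell\ge K/(M+1)$. In that case \eqref{eq:feas} holds with
\begin{equation}\label{eq:levels}
\tanh\frac{\beta_k}2=\sn\Bigl(\frac{2k-M-1}{M+1}K\Bigr),\qquad k=1,\ldots,M.
\end{equation}
\end{lem}
\begin{IEEEproof}
Write $S,c,d$ for $\sn\ell,\cn\ell,\dn\ell$. The inverse map is determined by
\begin{equation*}
c^2=\frac2{1+s+r},\qquad d^2=\frac2{1-s+r},\qquad m=\frac{1-d^2}{1-c^2},
\end{equation*}
and $\mathcal R$ corresponds to $0<c<1$, $c<d<\infty$. This proves the first statement.

Put $z=\tanh(\theta/2)$ and $p=\tanh(\beta_k/2)$. After multiplication by $(1-z^2)(1-p^2)$, the inequality $\cosh(\theta-\beta_k)\le s\cosh\theta+r$ becomes
\begin{equation*}
(1-s-r)+(1-s+r)z^2+(1+s+r)p^2+(1+s-r)z^2p^2-4zp\le0.
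\end{equation*}
The four coefficients in parentheses are $-2S^2/c^2$, $2/d^2$, $2/c^2$ and $-2mS^2/d^2$. With $X=cz/d$, the inequality is therefore equivalent to
\begin{equation}\label{eq:biq}
(1-mS^2X^2)\,p^2-2cdX\,p+X^2-S^2\le0.
\end{equation}
The function $\sn$ increases from $-1$ to $1$ on $[-K,K]$, and $\sn(K-\ell)=c/d$. Hence $X=\sn x$ and $p=\sn v$, where $x$ ranges over $(-K+\ell,K-\ell)$ and $v$ over $(-K,K)$. The addition theorem \cite{akh} states that
\begin{equation*}
\sn(x\pm\ell)=\frac{cd\,\sn x\pm S\cn x\dn x}{1-mS^2\sn^2x}.
\end{equation*}
These two numbers have sum $2cdX/(1-mS^2X^2)$ and product $(X^2-S^2)/(1-mS^2X^2)$. They are thus the roots of the quadratic in \eqref{eq:biq}, whose leading coefficient is positive. Since $x\pm\ell\in(-K,K)$, \eqref{eq:biq} is equivalent to $|v-x|\le\ell$.

Feasibility now means that $M$ closed intervals of length $2\ell$, centered in $(-K,K)$, cover $(-K+\ell,K-\ell)$. This requires $M\ell\ge K-\ell$. Under that condition the centers in \eqref{eq:levels} give a cover.
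\end{IEEEproof}

\begin{lem}\label{lem:est}
The supremum of the gain over all feasible pairs equals $\Gamma_M(h)$, and it satisfies \eqref{eq:bounds} and \eqref{eq:asy}.
\end{lem}
The proof of Lemma~\ref{lem:est} is given in Appendix~\ref{app:est}.

\subsection{Proof of Theorem~\ref{thm:main}}
Part (c) is contained in Lemma~\ref{lem:est}. By Proposition~\ref{prop:saddle} with $u=1/2$ and $b=2\beta$,
\begin{equation}\label{eq:hM}
1-h_M=\inf_\beta\sup_{\G}D_{1/2,2\beta}=\inf_{q,\beta}\frac{A_0+A_1}2,
\end{equation}
where $A_0=\sup_{\G_0}\E_{qG_0}[e^{\beta_U}]$ and $A_1=\sup_{\G_1}\E_{qG_1}[e^{-\beta_U}]$.

\subsubsection{Proof of (a)}
Let $(s,r)$ be feasible. Setting $\theta=\frac12\log(g_1/g_0)$ in \eqref{eq:feas} and multiplying by $\sqrt{g_0g_1}$ gives
\begin{equation*}
\min_k\tfrac12\bigl(e^{\beta_k}g_0+e^{-\beta_k}g_1\bigr)\le\tfrac s2(g_0+g_1)+r\sqrt{g_0g_1}.
\end{equation*}
By continuity this also holds where a density vanishes. Integration yields $D_{1/2,2\beta}\le s+(1-h)r$ on all of $\G$. The claim follows from \eqref{eq:hM} and Lemma~\ref{lem:est}.

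\subsubsection{Proof of (b)}
Fix $0<\rho'<\rho''<\rho=1-h_0$, and choose $\gamma\in(0,1)$ with $e^\gamma\rho'+\gamma\le\rho''$. Let $\Omega$ be a finite symmetric subset of $\R$ with end points $\pm\log\gamma$ and gaps at most $\gamma$. Let $[\theta]$ be a point of $\Omega$ nearest to $\theta\in\R$. Then
\begin{equation}\label{eq:round}
e^{\pm[\theta]}\le e^\gamma e^{\pm\theta}+\gamma .
\end{equation}
With $\lambda=\log|\Omega|/(\rho-\rho'')$ and a common normalizing constant $Z$, define on $\Omega$
\begin{equation*}
f_0(y)=Z^{-1}\exp(-\lambda e^{y}),\qquad f_1(y)=Z^{-1}\exp(-\lambda e^{-y}),\qquad\epsilon_0=\epsilon_1=\lambda\rho''+\log Z.
\end{equation*}
One has $D_{\mathrm{KL}}(G,F_0)=\lambda\E_G[e^Y]+\log Z-H(G)$, where the entropy $H(G)$ lies in $[0,\log|\Omega|]$. Hence
\begin{equation}\label{eq:sand}
\{G:\E_G[e^Y]\le\rho''\}\subseteq\G_0\subseteq\{G:\E_G[e^Y]\le\rho\},
\end{equation}
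and likewise for $\G_1$ with $e^{-Y}$. The radius is positive, since $\G_0$ contains the point mass at $\log\gamma$. The Cauchy--Schwarz inequality gives $D_{1/2}^2\le\E_{G_0}[e^Y]\,\E_{G_1}[e^{-Y}]\le\rho^2$ on $\G$, so that $h\ge h_0$.

Now let $q$ and $\beta$ be arbitrary. For $\theta\in\R$ put
\begin{equation*}
V_0(\theta)=\sum_kq_k([\theta])e^{\beta_k},\qquad V_1(\theta)=\sum_kq_k([\theta])e^{-\beta_k}.
\end{equation*}
For $x>0$, let $\Psi(x)$ be the supremum of $\E[V_0(\Theta)]$ over real random variables $\Theta$ with finitely many values and $\E[e^\Theta]\le x$. The function $\Psi$ is bounded, nondecreasing and concave. By \eqref{eq:round} and \eqref{eq:sand}, $\Psi(\rho')\le A_0$. Since $V_0(\theta)\le\Psi(e^\theta)$, a supporting line of $\Psi$ at $\rho'$, and the same argument for $V_1$, provide $s_j\in\R$ and $r_j\ge0$ with
\begin{equation*}
V_0(\theta)\le s_0+r_0e^\theta,\qquad V_1(\theta)\le s_1+r_1e^{-\theta},\qquad s_j+\rho'r_j\le A_j.
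\end{equation*}
Letting $\theta\to\mp\infty$ shows that $s_0,s_1>0$. A minimum is at most an average, so for all $\omega,\theta\in\R$,
\begin{equation*}
2\min_k\cosh(\omega-\beta_k)\le V_0(\theta)e^{-\omega}+V_1(\theta)e^{\omega}\le s_0e^{-\omega}+s_1e^{\omega}+r_0e^{\theta-\omega}+r_1e^{\omega-\theta}.
\end{equation*}
Taking the infimum over $\theta$ gives
\begin{equation*}
\min_k\cosh(\omega-\beta_k)\le\sqrt{s_0s_1}\,\cosh(\omega-\omega_0)+\sqrt{r_0r_1},\qquad\omega_0=\tfrac12\log(s_0/s_1).
\end{equation*}
After a translation by $\omega_0$, this says that $(\sqrt{s_0s_1},\sqrt{r_0r_1})$ is feasible. By Lemma~\ref{lem:est},
\begin{equation*}
\tfrac12(A_0+A_1)\ge\sqrt{s_0s_1}+\rho'\sqrt{r_0r_1}\ge1-\Gamma_M(1-\rho').
\end{equation*}
Thus $h_M\le\Gamma_M(1-\rho')$ by \eqref{eq:hM}. The function $\Gamma_M$ is convex and finite on $(0,1)$, hence continuous. Choosing $\rho'$ close to $\rho$ completes the proof.\hfill$\blacksquare$

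\subsection{Error Exponents and the Number of Sensors}
Let $n_M$ be the smallest $n$ with $P_n(M)\le0.1$, and let $n^*$ be the corresponding number for unquantized observations.

\begin{cor}\label{cor:cost}
If $C\le1$, then $C_M\ge C^{M/(M-1)}/26$. For every $c\in(0,1]$ there are KL-divergence neighborhoods with $C\ge c$ and $C_M\le9c^{M/(M-1)}$. Moreover,
\begin{equation*}
n_M=O\bigl((n^*)^{M/(M-1)}\bigr)
\end{equation*}
for all convex classes, and for every $N\ge2$ there are KL-divergence neighborhoods with $n^*=O(N)$ and $n_M=\Omega(N^{M/(M-1)})$. All implied constants are absolute.
\end{cor}
\begin{IEEEproof}
By \eqref{eq:CM} and Proposition~\ref{prop:saddle}, $e^{-C_M}=\inf_{u,q}\sup_{\G}D_u(qG_0,qG_1)$. Property~2 then gives
\begin{equation*}
(1-h_M)^2\le e^{-C_M}\le1-h_M,\qquad(1-h)^2\le e^{-C}\le1-h.
\end{equation*}
For $C\le1$ it follows that $h\ge1-e^{-C/2}\ge0.393\,C$. The first claim results from $C_M\ge h_M\ge h^{M/(M-1)}/4$. For the second, apply Theorem~\ref{thm:main}(b) with $h_0=1-e^{-c}$ and small $\eta$. It suffices to note that, by convexity and \eqref{eq:bounds},
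\begin{equation*}
-2\log(1-\Gamma_M(h_0))\le2c\,\Gamma_M(h_0)/h_0\le8c^{M/(M-1)}.
\end{equation*}
For each sensor, a pair can be chosen that nearly maximizes the affinity of its messages. Properties~1 and~3 and Theorem~\ref{thm:exp} therefore give
\begin{equation*}
\tfrac14(1-h_M)^{2n}\le P_n(M)\le(1-h_M)^n.
\end{equation*}
Hence $n_M=\Theta(1/h_M)$. Likewise $n^*=\Theta(1/h)$ \cite{lecam,birge}, and Theorem~\ref{thm:main} gives the remaining claims.
\end{IEEEproof}

\begin{rem}
By \eqref{eq:pjl}, each individual pair in the last neighborhoods can be distinguished with $O(N\log N)$ binary sensors. The polynomial loss is thus not caused by any single pair. Theorem~\ref{thm:main} also shows that retaining a fixed small fraction of $h$ requires $M=\Theta(\log(1/h))$ in the worst case.
\end{rem}

\section{Non-identical Sensors and Small Neighborhoods}\label{sec:types}
Two questions remain. The radii in Theorem~\ref{thm:main}(b) are not small, whereas modeling errors usually are. Furthermore, if the modeling error is common to all sensors, it cannot be matched to several different rules at once, so that a variety of rules may help. Both are answered by the next theorem.

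An $f$-divergence, with a convex generator $\phi$ satisfying $\phi(1)=0$, is written as $D_\phi(G,F)=\int\phi(g/f)f\,d\mu$. It is called \emph{smooth} if $\phi$ is three times continuously differentiable near $1$ and $\phi''(1)>0$. The KL-divergence, the $\alpha$-divergences and the symmetrized $\alpha$-divergences of \cite{gul26} are all smooth.

\begin{thm}\label{thm:types}
\leavevmode
\begin{enumerate}
\item[(a)] For all convex classes, $M\ge2$ and $T\ge1$,
\begin{equation*}
C_{M,T}\ge\frac1{4T}\,h^{1+\frac1{T(M-1)}}.
\end{equation*}
\item[(b)] For every smooth $f$-divergence, there are a constant $A_\phi$ and a sequence of pairs of neighborhoods $\G_j=\{G:D_\phi(G,F_j)\le\epsilon\}$ on finite sets, with $\epsilon\to0$ and $0<h\to0$, such that for all $M\ge2$ and $T\ge1$,
\begin{equation*}
C_{M,T}\le A_\phi T^2\,h^{1+\frac1{T(M-1)}}\log^5(1/h).
\end{equation*}
\end{enumerate}
\end{thm}
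\begin{IEEEproof}
Part (b) is proven in Appendix~\ref{app:small}. For (a), one sensor with $M'=T(M-1)+1$ levels is imitated by $T$ sensors with $M$ levels. Let $0<\gamma<h_{M'}$. By \eqref{eq:hM}, there are $q\in\Q_{M'}$ and $\beta_1\le\cdots\le\beta_{M'}$ with $\sqrt{A_0A_1}\le1-\gamma$. After adding a constant to all $\beta_k$, one has $A_0=A_1\le1-\gamma$. In particular $\beta_1<0<\beta_{M'}$.

For $t=1,\ldots,T$, let $\Pi_t$ be the nearest-point map onto $[\beta_{(t-1)(M-1)+1},\beta_{t(M-1)+1}]$, and put $z_t(x)=\Pi_t(x)-\Pi_t(0)$. For $x\in[\beta_1,\beta_{M'}]$, the numbers $z_t(x)$ have a common sign and add up to $x$. A convex function vanishing at zero is superadditive on each half-line, so that
\begin{equation*}
\sum_{t=1}^T\bigl(e^{\pm z_t(x)}-1\bigr)\le e^{\pm x}-1.
\end{equation*}
A sensor of type $t$ applies $q$ to its own observation and reports $z_t(\beta_U)$, which has at most $M$ values. Let $W$ be the sum of the reports of $T$ sensors, one of each type. As they share one distribution $G_0$ under $\mathcal H_0$,
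\begin{equation*}
\E[e^{W}]=\prod_t\E_{qG_0}\bigl[e^{z_t(\beta_U)}\bigr]\le\exp\Bigl(\sum_t\E_{qG_0}\bigl[e^{z_t(\beta_U)}-1\bigr]\Bigr)\le e^{-\gamma}.
\end{equation*}
Similarly, $\E[e^{-W}]\le e^{-\gamma}$ under $\mathcal H_1$. Comparing the total of $\lfloor n/T\rfloor$ such groups with zero gives $P_E\le e^{-\gamma\lfloor n/T\rfloor}$. Hence $C_{M,T}\ge h_{M'}/T$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{rem}
Since $C_M=C_{M,1}$, the power $M/(M-1)$ in Corollary~\ref{cor:cost} cannot be improved for small neighborhoods of any divergence considered in \cite{gul26}.
\end{rem}

\begin{rem}
For fixed $M$ and $T$, the ratio $C_{M,T+1}/C_{M,T}$ grows like a power of $1/h$ along the sequence in (b). Every additional rule thus brings an unbounded gain, whereas one rule is asymptotically optimal for two simple hypotheses \cite{tsi88}. The choice $T=\lceil\log(1/h)/(M-1)\rceil$ gives $h_{M'}\ge h/(4e)$. The finite-sample bound in the proof then extends \eqref{eq:pjl} to all convex classes with identically distributed observations.
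\end{rem}

\section{Examples}\label{sec:ex}
\subsection{Binary Sensors}
Let $M=2$ and $s=e^{-\beta}<1$. Letting $\theta\to\pm\infty$ in \eqref{eq:feas} forces one weight to be at least $\beta$ and the other at most $-\beta$. Then $\theta=0$ gives $r\ge\sinh\beta$. This value is feasible, because $\cosh(|\theta|-\beta)=e^{-\beta}\cosh\theta+e^{-|\theta|}\sinh\beta$. Hence
\begin{equation*}
\Gamma_2(h)=\sup_{\beta>0}\,(1-\cosh\beta+h\sinh\beta)=1-\sqrt{1-h^2},
\end{equation*}
in agreement with \eqref{eq:asy}. Further cases of \eqref{eq:asy} are listed in Table~\ref{tab}.

\begin{table}[t]
\caption{Worst-case effect of $M$-level quantization}\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
$M$ & Leading term of $\Gamma_M(h)$ & Order of $n_M$\\
\hline\hline
$2$ & $0.500\,h^{2}$ & $(n^*)^{2}$\\ \hline
$3$ & $1.089\,h^{3/2}$ & $(n^*)^{3/2}$\\ \hline
$4$ & $1.500\,h^{4/3}$ & $(n^*)^{4/3}$\\ \hline
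$8$ & $2.355\,h^{8/7}$ & $(n^*)^{8/7}$\\ \hline
\end{tabular}
\end{table}

\subsection{A Ternary Alphabet}
The source of the loss can be seen on $\Omega=\{-1,0,1\}$. For $0<a\le1/8$, let $\G_0$ be the segment from $(a,1-a,0)$ to $(3/4,0,1/4)$, and let $\G_1$ be its mirror image. The weights $e^\beta=(2/3,1,3/2)$ in \eqref{eq:hM} show that $h\ge a/3$.

Let a binary sensor send its second symbol with probability $p_y$, where $d=p_1-p_{-1}\ge0$ without loss of generality. Let $P_0$ and $P_1=P_0+ad$ be the probabilities of this symbol under $(a,1-a,0)$ and $(0,1-a,a)$. If the quantized classes are disjoint, then $d>0$, and comparison with the other two end points gives $P_1\ge d/4$ and $1-P_0\ge d/4$. The quantized separation is then at most
\begin{equation*}
\frac{a^2d^2}2\Bigl(\frac1{P_1}+\frac1{1-P_0}\Bigr)\le4a^2.
\end{equation*}
Hence $h_2\le36h^2$. A sensor designed for the closest pair would signal only one of the two rare letters. Robustness forbids this and forces the sensor to randomize on the frequent, uninformative letter.

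\section{Conclusion}\label{sec:con}
The minimax exponent of a parallel network has been determined for dominated convex uncertainty classes, and the worst-case loss of Hellinger separation under $M$-level quantization has been found exactly. Without Huber--Strassen LFDs, the number of sensors can grow as the power $M/(M-1)$ of the centralized sample size, and no faster. This power already occurs for small smooth divergence neighborhoods. If the modeling error is common to all sensors, $T$ different rules lower it to $1+1/(T(M-1))$.

Two refinements are left open. The worst-case value of $C_M$ for a given $C\le1$ is determined here only up to absolute constants, and the logarithmic factor in Theorem~\ref{thm:types}(b) has not been optimized.

\appendices

\section{Proof of the Converse in Theorem~\ref{thm:exp}}\label{app:conv}
The proof combines a minimax choice of distributions with the tilting argument of Shannon, Gallager and Berlekamp \cite{sgb}. Let $R$ be the right-hand side of \eqref{eq:CM}. By Proposition~\ref{prop:saddle}, $\sup_{\G}D_u(qG_0,qG_1)\ge R$ for all $q$ and $u$. Since $h<1$, some pair $G^\circ\in\G$ has $\tau=\int\min\{g_0^\circ,g_1^\circ\}\,d\mu>0$, and $R\ge\tau$.

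Fix $\eta\in(0,1/2)$ and rules $q^1,\ldots,q^n$. Let $\mathcal K_i$ be the closure of the image of $(1-\eta)\G+\eta G^\circ\subseteq\G$ under $q^i$. This set is compact and convex. For every $u$,
\begin{equation*}
\min_{\mathcal K_i}D_u\ge\eta\tau,\qquad\max_{\mathcal K_i}D_u\ge(1-\eta)R.
\end{equation*}
The function $\Lambda(u)=\sum_i\log D_u(P_0^i,P_1^i)$ is continuous, convex in $u$ and concave in the pairs. By Sion's theorem, pairs $(P_0^i,P_1^i)\in\mathcal K_i$ can be chosen with
\begin{equation*}
\Lambda(v)=\min_{\eta\le u\le1-\eta}\Lambda(u)\ge n\log((1-\eta)R),
\end{equation*}
where $v$ is a minimizer. If all rules coincide, the same argument on the single set $\mathcal K_1$ gives identical pairs, as required for $P_n(M,1)$. By continuity, the worst-case error of every fusion rule is at least the Bayes error between $P_0=\prod_iP_0^i$ and $P_1=\prod_iP_1^i$.

Let $S=\log(P_1/P_0)$ on the common support, and let $W=e^{-\Lambda(v)}P_1^vP_0^{1-v}$. Then $W$ is a product distribution, $\E_W[S]=\Lambda'(v)$, and
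\begin{equation*}
\sum\min\{P_0,P_1\}=e^{\Lambda(v)}\,\E_W\bigl[e^{-\chi(S)}\bigr],\qquad\chi(x)=\max\{vx,-(1-v)x\}.
\end{equation*}
For positive $p_0,p_1$ and $x=\log(p_1/p_0)$, one has $x^2p_1^vp_0^{1-v}\le x^2e^{-\eta|x|}(p_0+p_1)\le\eta^{-2}(p_0+p_1)$. Hence the variance of $S$ under $W$ is at most $nV$, where $V=2/(\eta^3\tau)$.

If $v$ is an interior point, then $\chi(\Lambda'(v))=0$. If $v=\eta$, then $\Lambda'(v)\ge0$, and convexity together with $\Lambda\le0$ on $(0,1)$ gives $(1-\eta)\Lambda'(v)\le-\Lambda(v)$. The case $v=1-\eta$ is symmetric. In all cases $\chi(\Lambda'(v))\le-\eta\Lambda(v)/(1-\eta)$. Since $\chi$ is $1$-Lipschitz, Chebyshev's inequality yields
\begin{equation*}
\sum\min\{P_0,P_1\}\ge\frac12\exp\Bigl(\frac{n\log((1-\eta)R)}{1-\eta}-\sqrt{2nV}\Bigr).
\end{equation*}
This bound does not depend on the rules. Letting $n\to\infty$ and then $\eta\to0$ completes the proof.

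\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
Coordinates $(\nu,y)\in(0,\infty)\times(0,1)$ are introduced on $\mathcal R$ by
\begin{equation*}
\nu=s+r-1,\qquad\sigma=\frac{1-s+r}{1+s+r}=\frac{4y}{(1+y)^2}.
\end{equation*}
Then $r=\nu/2+(1+\nu/2)\sigma$. The gain equals $hr-\nu$, and so
\begin{equation}\label{eq:gain}
h\sigma-\nu\le\text{gain}\le h\sigma-(1-h)\nu.
\end{equation}

\emph{Step 1: Bounds on the feasible set.} It is claimed that on $\mathcal R$,
\begin{equation}\label{eq:two}
\nu\ge\frac{8y^M}{(1-y^M)^2}\quad\Longrightarrow\quad\text{feasible}\quad\Longrightarrow\quad\nu\ge8(1-y)^2y^M.
\end{equation}
Let $\gamma=\sqrt{1-m}$ and $J(\xi)=\int_0^\xi(1+\gamma^{-2}\sinh^2\omega)^{-1/2}d\omega$. Substituting $\gamma\tan\varphi=\sinh\xi$ in \eqref{eq:jac} gives $\gamma x=J(\arsinh(\gamma\sn x/\cn x))$ for $0\le x<K$. In the notation of Lemma~\ref{lem:ell}, $\nu=2S^2/c^2$ and $\sigma=c^2/d^2$. Hence $\gamma S/c=\sqrt{1/\sigma-1}=\sinh\xi_0$, where $\xi_0=\frac12\log(1/y)$. Also, $\sn(K-\ell)/\cn(K-\ell)=c/(\gamma S)$. Therefore
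\begin{equation*}
\gamma\ell=J(\xi_0),\qquad\gamma(K-\ell)=J\bigl(\arsinh\sqrt{2/\nu}\bigr),\qquad\gamma=\sqrt{2/\nu}\,\sinh\xi_0.
\end{equation*}
The first condition in \eqref{eq:two} reads $\arsinh\sqrt{2/\nu}\le M\xi_0$. As $J$ is increasing and concave with $J(0)=0$, it implies $K-\ell\le M\ell$, which is feasibility. Conversely, feasibility and $J(\xi_0)\le\xi_0$ give
\begin{equation*}
(M+1)\xi_0\ge\gamma K=J(\infty)\ge\int_0^\infty\Bigl(1+\frac{e^{2\omega}}{4\gamma^2}\Bigr)^{-1/2}d\omega=\arsinh(2\gamma)\ge\log(4\gamma).
\end{equation*}
Inserting $\gamma$ and $\sinh\xi_0=(1-y)/(2\sqrt y)$ gives the last condition in \eqref{eq:two}.

\emph{Step 2: Lower bound.} Take $y=h^{1/(M-1)}/8$ and $\nu=8y^M/(1-y^M)^2$. Then $\sigma\ge4y(8/9)^2$ and $\nu\le hy(64/63)^2$. By \eqref{eq:gain}, this feasible pair has gain at least $2hy=h^{M/(M-1)}/4$. Only pairs of positive gain need to be considered from now on.

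\emph{Step 3: Identification of the supremum.} Setting $\theta=0$ in \eqref{eq:feas} gives $s+r\ge1$, so the gain is at most $h$. Positive gain requires $s<1$. Then $s+r=1$ is impossible: some $\beta_k$ would vanish, and for small $\theta\ne0$ the left-hand side of \eqref{eq:feas} would be $\cosh\theta>s\cosh\theta+r$. Thus every feasible pair of positive gain lies in $\mathcal R$.

Keep $s$ fixed and decrease $r$ towards $1-s$. The gain increases, $\nu\to0$, and $\sigma\to1-s\in(0,1)$. By \eqref{eq:two}, feasibility is eventually lost. By continuity and Lemma~\ref{lem:ell}, a point with $\ell=K/(M+1)$ is met on the way. All points with $\ell=K/(M+1)$ are feasible, so the supremum of the gain is \eqref{eq:Gamma}.

\emph{Step 4: Upper bound.} As the gain is at most $h$, one may assume $h^{1/(M-1)}\le1/4$, and hence $h\le1/4$. For a feasible pair of positive gain, \eqref{eq:gain} and \eqref{eq:two} give
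\begin{equation*}
2(1-h)(1-y^2)^2y^{M-1}<h.
\end{equation*}
If $y\le1/4$, the factor in front of $y^{M-1}$ exceeds $1$, so that $y<h^{1/(M-1)}\le1/4$. In particular, $y=1/4$ cannot occur.

Neither can $y>1/4$. Indeed, $\cosh(\theta-\lambda\beta_k)\le\lambda\cosh(\theta-\beta_k)+(1-\lambda)\cosh\theta$ for $0<\lambda\le1$. Hence all pairs $\lambda(s,r)+(1-\lambda)(1,0)$ are feasible with positive gain. Their coordinate $y$ tends to $0$ as $\lambda\to0$, so it would pass through $1/4$. Consequently $y<h^{1/(M-1)}$, and the gain is at most $4hy\le4h^{M/(M-1)}$.

\emph{Step 5: Asymptotics.} For fixed $M$ and $h\to0$, Step 4 confines $y$ to $(0,h^{1/(M-1)})$. Uniformly on this interval, $\sigma\sim4y$ and both bounds in \eqref{eq:two} are asymptotic to $8y^M$. By \eqref{eq:gain}, $\Gamma_M(h)\sim\max_{y>0}(4hy-8y^M)$. The maximum is attained at $y^{M-1}=h/(2M)$, which gives \eqref{eq:asy}.

\section{Proof of Theorem~\ref{thm:types}(b)}\label{app:small}
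By adding a multiple of $x-1$ to $\phi$ and rescaling, one may assume $\phi'(1)=0$ and $\phi''(1)=1$. Implied constants depend only on $\phi$.

\emph{Step 1: The neighborhoods.} For $L\ge1$ let
\begin{equation*}
\Omega=\{\pm2^{-i}:0\le i\le L\},\qquad N=|\Omega|=2L+2,\qquad Q(x)=\tau/x^2,
\end{equation*}
where normalization gives $\frac38\,4^{-L}\le\tau\le4^{-L}$. Let $\mathcal L$ be the space of functions with mean zero in $L^2(Q)$. The function $\iota(x)=x$ belongs to $\mathcal L$ and has $\|\iota\|^2=N\tau$. Every $v\in\mathcal L$ satisfies
\begin{equation}\label{eq:point}
|v(x)|\le|x|\,\|v\|/\sqrt\tau.
\end{equation}
With a small constant $c>0$ depending only on $\phi$, put $\zeta=1/(64N)$, $\kappa=cN^{-3/2}$ and
\begin{equation*}
F_0=(1-\kappa\iota)Q,\qquad F_1=(1+\kappa\iota)Q,\qquad\epsilon=\tfrac12\bigl(1-\tfrac32\zeta\bigr)^2\kappa^2N\tau.
\end{equation*}
Write $G=F_j+\kappa vQ$ with $v\in\mathcal L$. If $\|v\|\le\|\iota\|$, then $|\kappa v|\le c/N$ by \eqref{eq:point}, and Taylor's formula gives $D_\phi(G,F_j)=\frac12\kappa^2\|v\|^2(1+O(c/N))$. For sufficiently small $c$, this is at most $\epsilon$ when $\|v\|\le(1-2\zeta)\|\iota\|$, and it exceeds $\epsilon$ when $\|v\|=(1-\zeta)\|\iota\|$. Since $\G_j$ is convex,
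\begin{equation}\label{eq:balls}
\|v\|\le(1-2\zeta)\|\iota\|\quad\Longrightarrow\quad G\in\G_j\quad\Longrightarrow\quad\|v\|\le(1-\zeta)\|\iota\|.
\end{equation}
For any distribution $P$ and functions $a_0,a_1$ with mean zero and $|a_j|\le1/2$,
\begin{equation}\label{eq:hell}
\tfrac1{12}\E_P[(a_1-a_0)^2]\le1-D_{1/2}\bigl((1+a_0)P,(1+a_1)P\bigr)\le\tfrac14\E_P[(a_1-a_0)^2].
\end{equation}
From \eqref{eq:balls} and \eqref{eq:hell}, $\kappa^2\zeta^2N\tau/3\le h\le\kappa^2N\tau\le\tau$. Thus $\epsilon\to0$ and $0<h\to0$ as $L\to\infty$, and
\begin{equation}\label{eq:sizes}
\kappa^2\zeta^2N\tau\le3h,\qquad4^{-L}=O(N^4h),\qquad N=O(\log(1/h)).
\end{equation}

\emph{Step 2: Robustness forces nearly unbiased reports.} Let $q^1,\ldots,q^T\in\Q_M$ be arbitrary, and let $U_t$ be the message produced by $q^t$ from $Y\sim Q$. Messages of probability zero are discarded. The operator $\mathsf Ev=(\E[v(Y)\mid U_t])_{t\le T}$ maps $\mathcal L$ into the orthogonal sum of the mean-zero subspaces of $L^2(q^tQ)$. Its adjoint is $(\mathsf E^*\xi)(x)=\sum_t\E[\xi_t(U_t)\mid Y=x]$.

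Let $w$ minimize $\|\mathsf Ew\|$ over the ball $\|w-\iota\|\le(1-2\zeta)\|\iota\|$ in $\mathcal L$, and put $\Delta=\|\mathsf Ew\|$. By \eqref{eq:balls}, $G_0=(1-\kappa w)Q$ and $G_1=(1+\kappa w)Q$ form a pair in $\G$. By \eqref{eq:hell}, $1-D_{1/2}(q^tG_0,q^tG_1)\le\min\{\kappa^2\Delta^2,1/4\}$ for every $t$. Every network built from these rules therefore has, for this pair,
\begin{equation}\label{eq:PE}
P_E\ge\tfrac14\exp(-4n\kappa^2\Delta^2).
\end{equation}
It remains to bound $\Delta$, which may be assumed positive. For $\xi=\mathsf Ew$, optimality of $w$ gives $\langle\mathsf Ew',\xi\rangle\ge\Delta\|\xi\|$ for all $w'$ in the ball. With $\psi=\mathsf E^*\xi$, this means
\begin{equation*}
\langle\iota,\psi\rangle-(1-2\zeta)\|\iota\|\,\|\psi\|\ge\Delta\|\xi\|>0.
\end{equation*}
The inequality is homogeneous in $\xi$, so $\xi$ can be rescaled to make $\|\psi\|=\|\iota\|$. Then $\Delta\|\xi\|\le2\zeta N\tau$ and $\|\psi-\iota\|^2\le4\zeta N\tau=\tau/16$. Put $B=\|\xi\|^2/\tau$. By \eqref{eq:point} and the definition of $Q$, for every $x\in\Omega$,
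\begin{equation}\label{eq:three}
\frac{\psi(x)}x\ge\frac34,\qquad\sum_t\E[\xi_t(U_t)^2\mid Y=x]\le Bx^2,\qquad\Delta^2\le\frac{4\zeta^2N^2\tau}{B}.
\end{equation}
Moreover $TB\ge1$, because $\|\psi\|^2\le T\|\xi\|^2$.

\emph{Step 3: Nearly unbiased reports have a large variance.} Say that a number $z$ \emph{serves} $x\in\Omega$ if $1/(4T)\le z/x\le4B$. Every $x$ is served by a value of some $\xi_t$. Otherwise all values would satisfy $z/x\le1/(4T)+z^2/(4Bx^2)$, and the second inequality in \eqref{eq:three} would give $\psi(x)/x\le1/2$, contradicting the first.

Put $W=16T^2B$. Each value serves at most $1+\log_2W$ points. If $\xi_t$ vanishes identically, it serves none. Otherwise, having mean zero, it has a smallest nonnegative value $z_+$ and a largest negative value $-z_-$. Taking expectations in $(\xi_t-z_+)(\xi_t+z_-)\ge0$ gives
\begin{equation*}
z_+z_-\le\E[\xi_t^2]\le B\tau\le B\,4^{-L}.
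\end{equation*}
A point served by $z$ satisfies $2^{-L}\le|x|\le4T|z|$. Hence, if both $z_+$ and $-z_-$ serve some point, together they serve at most
\begin{equation*}
2+\log_2(4Tz_+2^L)+\log_2(4Tz_-2^L)\le2+\log_2W
\end{equation*}
points. The bound $2+\log_2W$ also holds if one of them serves no point. The at most $M$ values of $\xi_t$ therefore serve at most $M+(M-1)\log_2W\le(M-1)\log_2(4W)$ points. Summing over $t$ gives $2L\le T(M-1)\log_2(4W)$, that is,
\begin{equation*}
64T^2B\ge4^{L/(T(M-1))}.
\end{equation*}
Together with \eqref{eq:three} and \eqref{eq:sizes}, this yields
\begin{equation*}
\kappa^2\Delta^2\le\frac{12Nh}{B}\le768\,T^2Nh\,4^{-L/(T(M-1))}=O\Bigl(T^2h^{1+\frac1{T(M-1)}}\log^5(1/h)\Bigr).
\end{equation*}
The bound is uniform in the rules, and \eqref{eq:PE} completes the proof.

\end{document}
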